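# On the Capacity of the Dirty Paper Channel with Discrete States and Fading with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter knows an interfering sequence drawn i.i.d. from a real $m$-point constellation, but only the receiver knows the fading that multiplies it. Rini and Shamai asked when decoding this interference is close to optimal, and gave a sufficient condition for i.i.d. fading. This paper treats fading with memory.

Suppose the fading is constant over i.i.d. blocks and takes no value with probability above $1/K$. In the limit of strong interference, uniformly in the transmit power and the block length, state decoding loses at most $\log(1+\frac{m-1}{K})$ bits if $K\ge m$, and at most $\frac12\log\frac mK+1.73$ bits if $2\le K<m$. Some channels come within $0.09$ and $2.73$ bits of these bounds. For a gain that never changes, the same outer bounds hold when the signal is also much stronger than the interference.

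For general ergodic fading the loss is $O(\log^2 m/\log K)$ at all powers, with $K$ now measured at the resolution of the noise. It vanishes at strong interference, uniformly in the power, exactly when the fading marginal has no atoms. The tool for block fading is an entropy form of the Szemerédi–Trotter theorem whose constant per coordinate does not depend on the dimension.

## Introduction

Dirty paper coding [1] removes a known interference at no cost, provided that the transmitter also knows the gain with which it arrives. If the gain is uncertain and the interference comes from a finite constellation, the receiver can decode the interference instead, at the price of its entropy. Rini and Shamai [3] asked when no strategy does much better.

Their analysis assumes that the gain is drawn afresh at every symbol. Wireless gains usually change far more slowly, and this favors the transmitter. When one unknown number governs thousands of symbols, a nonlinear vector pre-coder might align the interference for many values of that number at once. This paper determines how much such pre-coders can gain over state decoding in the worst case.

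**Literature Review:** The model is a Gel'fand–Pinsker (GP) channel [2], and state decoding attains the state amplification rate of [4]. Fast fading is studied in [3] for discrete states and in [6] for Gaussian states. The converse in [3] uses the aligned image sets of Davoodi and Jafar [5]. That method needs the fading sequence to have a bounded joint density, which excludes block fading, bandlimited fading and constant gains.

A constant unknown gain gives a compound GP channel, whose capacity is open in general [9]. The Gaussian case was introduced by Khisti, Erez, Lapidoth and Wornell [7]. For scaled copies of one Gaussian state, approximate capacity is known for two gains and for geometrically separated gains [8]. The relevant work in incidence geometry is reviewed in Sec. II.

**Contributions:** The fading is known at the receiver throughout.

- For block fading and strong interference, the largest possible loss of state decoding is found to within $0.09$ bit if $K\ge m$ and $2.73$ bits if $2\le K<m$ (Th. 1). The bounds hold for all coherence times, and no arithmetic condition is placed on the two alphabets.
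- For PAM states and block fading with a bounded density, an explicit gap is given at all signal and interference powers (Th. 3).
- For a constant gain in any bounded infinite set, capacity is found to within $o(1)$ as the interference-to-noise and signal-to-interference ratios grow (Th. 4).
- For general ergodic fading, a bounded loss is guaranteed once $\log K$ is of order $\log^2m$, and no smaller order suffices (Th. 5).

The first three results rest on one entropy inequality, Th. 2.

**Organization:** Sec. I defines the models and Sec. II recalls earlier results. Secs. III, IV and V treat block, static and general fading, and Sec. VI concludes. The proofs are in the appendices.

## I. Channel Model

The output is
$$Y_i=X_i+cA_iS_i+Z_i,\qquad i=1,\dots,N, \tag{1}$$
where $c>0$ and the $Z_i$ are i.i.d. $\mathcal N(0,1)$. The states $S_i$ are i.i.d. with support $\mathcal S\subset\mathbb R$ of size $m\ge2$. Let $d$ be the minimum distance of $\mathcal S$ and let $\sigma^2=\mathbb E[S^2]$.

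The input is a function of the message $W$ and of $S^N$, with $\sum_i\mathbb E[X_i^2]\le NP$. The receiver observes $(Y^N,A^N)$. Message, states, fading and noise are independent. Logarithms are binary.

Three fading models are considered.

- **Block fading:** the gain is constant on blocks of $T$ symbols and i.i.d. across blocks, with a law $P_A$ of finite variance. The capacity is $\mathcal C_T$. The case $T=1$ is the WFFD-RCSI channel of [3].
- **Static fading:** $A_i=a$ for all $i$, and one code must be reliable for every $a$ in a set $\mathcal A\subset[-\bar a,\bar a]$. The capacity is $\mathcal C_\infty$.
- **General ergodic fading:** every $A_i$ has the same law $P_A$ of finite variance. The process is either stationary and ergodic, or consists of i.i.d. blocks with an arbitrary joint law inside a block. The capacity is $\mathcal C$.

## II. Related Results

• **GP channel:** With blocks treated as letters, the converse of [2] gives
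$$T\,\mathcal C_T\le\sup\ \big[I(U;Y^T|A)-I(U;S^T)\big]. \tag{2}$$
The supremum is over $(U,X^T,S^T)$ independent of $(A,Z^T)$, with $\mathbb E\|X^T\|^2\le TP$.

• **State decoding:** The GP scheme with the single-letter choice $U=(X,S)$ achieves [4]
$$R^{\rm SD}=\sup_{P_{X|S}:\ \mathbb E[X^2]\le P}I(X,S;Y|A)-H(S).$$
Its analysis uses the fading only through a law of large numbers, so this rate is achievable under block and general ergodic fading. Put $\Phi(b)=\frac12\log(1+(\sqrt P+b)^2)$. A Gaussian input and the maximum entropy bound give
$$\tfrac12\log(1+P)\ \le\ R^{\rm SD}+H(S)\ \le\ \Phi\big(c\sigma\sqrt{\mathbb E[A^2]}\big). \tag{3}$$
Under static fading, a Gaussian codebook achieves $\frac12\log(1+P)-H(S)$.

• **Fast fading with discrete states:** For $T=1$, [3, Th. 2] states that capacity is within $6$ bits of $R^{\rm SD}$ under a separation condition. Each $ca(s-s')$ with $s\ne s'$ must be at distance more than $1/2$ from every integer of magnitude at most $2\lfloor\sqrt P\rfloor$. This forces $c|a|d>2\lfloor\sqrt P\rfloor$ on the support of $A$. The outer bounds below assume no relation between $c$ and $P$.

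• **Incidences and arithmetic projections:** Comparing $H(S)$ with the entropies $H(X+aS)$ is the sum–difference problem of Katz and Tao [17], in the entropy form used in [18]. It is a point–line incidence problem. In the plane it is constrained by the Szemerédi–Trotter theorem [10], for which algebraic proofs have recently been found [11], [12].

Higher-dimensional bounds are due to Zhang [13], Dvir and Gopi [14], and Hablicsek and Scherr [15]. They are stated with constants that depend on the dimension $n$; those in [14] are $n^{\Theta(n)}$. A coding converse lets $n\to\infty$ with a fixed number of points on each line, so it needs constants $2^{O(n)}$. For finite-field Kakeya sets, Dvir, Kopparty, Saraf and Sudan [16] obtained such constants by the method of multiplicities.

## III. Block Fading Channel

Fix a message. Each state block $s\in\mathcal S^T$ then defines a line $a\mapsto x(s)+cas$, which gives the noiseless output at gain $a$. The channel prescribes the direction of this line and the encoder chooses its position. The encoder can beat state decoding only by making many of these lines meet at most of the likely gains. The first theorem limits how often this can happen.

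For integers $m,K\ge2$ define

| | $K\ge m$ | $K<m$ |
|---|---|---|
| $\gamma^-(m,K)$ | $\frac{m-1}K$ | $\frac12\log\frac mK-1$ |
| $\gamma(m,K)$ | $\log\left(1+\frac{m-1}K\right)$ | $\frac12\log\frac mK+1$ |
| $\gamma^+(m,K)$ | $\log\left(1+\frac{m-1}K\right)$ | $\frac12\log\frac mK+\frac12\log(4e)$ |

**Theorem 1. Loss of state decoding for every coherence time.**

(i) *Suppose that $P_A$ has no atom of mass above $1/K$. There is a function $\epsilon(c)$, depending only on $\mathcal S$, $P_A$ and $K$ and tending to $0$ as $c\to\infty$, such that for all $P$ and $T$*
$$R^{\rm SD}\le\mathcal C_T\le R^{\rm SD}+\gamma^+(m,K)+\epsilon(c).$$

(ii) *For all $m,K\ge 2$ there are an equiprobable $m$-point constellation and an equiprobable $K$-point fading law such that, for all $c$ and $T$,*
$$\liminf_{P\to\infty}\,(\mathcal C_T-R^{\rm SD})\ge\gamma^-(m,K).$$

*Proof:* See App. B for (i) and App. C for (ii).

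The difference $\gamma^+-\gamma^-$ is below $0.09$ for $K\ge m$ and below $2.73$ otherwise. At strong interference, state decoding is therefore within one bit of capacity whenever the fading is spread over at least as many values as the state. If $K/m\to0$, no constant gap holds for all channels.

For $T=1$, a bound of this shape is what the planar Szemerédi–Trotter theorem suggests. The difficulty is uniformity in $T$, and it is resolved by the following inequality.

**Theorem 2. Dimension-free entropy inequality.**
*Let $\mathcal S,\mathcal A\subset\mathbb R$ have $m$ and $K$ elements. Let $S\in\mathcal S^n$, a discrete $X\in\mathbb R^n$ of finite entropy, and $Q$ have any joint law. Put*
$$G_a=\tfrac1n\big[H(S|Q)-H(X+aS|Q)\big].$$
*Then*
$$\sum_{a\in\mathcal A}\big(2^{G_a}-1\big)^+\le m-1, \tag{4}$$
*and, if $2\le K\le m$,*
$$\min_{a\in\mathcal A}G_a\le\tfrac12\log\tfrac mK+1. \tag{5}$$
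*Consequently, for all $K\ge2$,*
$$\min_aG_a\le\gamma(m,K),\qquad \frac1K\sum_aG_a\le\gamma^+(m,K). \tag{6}$$

*Proof:* See App. A.

The constant $1$ in (5) cannot be lowered: for odd $m=K$, App. C gives $G_a=1-1/m$ for every $a$.

Inequality (4) is the multiplicity argument of [16], adapted to grids and to entropy. The main new step is (5). It combines multiplicities with the idea of Dvir and Gopi [14] that collinear points impose dependent conditions on polynomials.

The term $\epsilon(c)$ in Th. 1 is not explicit. For PAM it can be replaced by a constant.

**Theorem 3. Approximate capacity for PAM states at all powers.**
*Suppose that $\mathcal S\subset s_0+d\mathbb Z$ and that $P_A$ has a density bounded by $f_{\max}$. Put $\ell=cd/f_{\max}$. For all $P$, $c$ and $T$,*
$$R^{\rm SD}\le\mathcal C_T\le R^{\rm SD}+\log\Big(1+\frac{m-1}\ell\Big)+2.26 .$$

*Proof:* See App. B.

As an example, take unit-energy equiprobable $m$-PAM and Gaussian fading with unit variance and any mean. Then $\ell=c\sqrt{24\pi/(m^2-1)}$. State decoding is thus within $3.26$ bits of capacity whenever $c\ge m^2/8$, for every power and coherence time.

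## IV. Static Fading Channel

Because Th. 2 does not depend on the dimension, it can be applied to an entire codeword. This gives a converse for the compound channel without any single-letter formula.

**Theorem 4. Outer bound and approximate capacity for a constant unknown gain.**

(i) *If $\mathcal A\subset[-\bar a,\bar a]$ has at least $K\ge2$ elements, then for all $P$*
$$\tfrac12\log(1+P)\ \le\ \mathcal C_\infty+H(S)\ \le\ \Phi(c\sigma\bar a)+\gamma(m,K)+\epsilon(c),$$
*where $\epsilon(c)$ depends only on $\mathcal S$, $\mathcal A$ and $K$, and tends to $0$ as $c\to\infty$.*

(ii) *If $\mathcal S\subset s_0+d\mathbb Z$ and $\mathcal A$ is an interval of length $\ell/(cd)$ with $\ell>1$, the last two terms can be replaced by $\gamma(m,\lceil\ell\rceil)+2.26$.*

(iii) *For $2\le K\le m$ there are channels with $|\mathcal A|=K$ such that, for every $c$,*
$$\liminf_{P\to\infty}\big[\mathcal C_\infty+H(S)-\tfrac12\log(1+P)\big]\ge\tfrac12\log\tfrac mK-1 .$$

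*Proof:* See App. B for (i) and (ii), and App. C for (iii).

Note that $\Phi(b)-\frac12\log(1+P)\le\log(1+b/\sqrt P)$. For a fixed infinite set $\mathcal A$, part (i) holds for every $K$, and so
$$\mathcal C_\infty=\tfrac12\log P-H(S)+o(1)\qquad\text{as }c\to\infty\text{ and }P/c^2\to\infty .$$
In this limit an uncertainty interval, however short, costs the full entropy of the state.

## V. General Ergodic Fading Channel

With general memory the possible fading vectors need not lie on a line, and Th. 2 does not apply. State decoding is still asymptotically optimal for continuous fading, but a bounded loss requires much more uncertainty.

**Theorem 5. Outer bound for arbitrary fading memory.**
*Define the real number $K$ by $1/K=\sup_u\Pr[u\le cdA\le u+1]$.*

(i) *If $K>1$, then for all $P$, $c$ and every general ergodic fading process,*
$$R^{\rm SD}\le\mathcal C\le R^{\rm SD}+\frac{2\log(2m)\log(20m)}{\log K}. \tag{7}$$

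(ii) *Let $S$ be uniform on $\{1,\dots,m\}$ and let $n,r\ge2$ be integers. There is a process with i.i.d. blocks of length $n$ such that, for all large $c$, $K=r^{n-1}$ and*
$$\liminf_{P\to\infty}\,(\mathcal C-R^{\rm SD})\ge\frac1n\log\frac m{nr}.$$

*Proof:* See App. D for (i) and App. C for (ii).

Take $r=\lfloor\sqrt m\rfloor$ and let $m,n\to\infty$ with $\log n=o(\log m)$. The loss in (ii) is then at least $(\frac14-o(1))\log^2m/\log K$, so in this range (7) is tight up to a factor $8+o(1)$. Part (ii) also gives an unbounded loss whenever only $\log K=o(\log^2m)$ is required. The threshold for a constant gap therefore moves from $K=\Theta(m)$ under block fading to $K=m^{\Theta(\log m)}$ under general memory.

**Corollary 1. Asymptotic optimality of state decoding.**
*Fix the state law and a general ergodic fading process. Then $\sup_P(\mathcal C-R^{\rm SD})\to0$ as $c\to\infty$ if and only if $P_A$ has no atoms.*

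*Proof:* Without atoms the distribution function of $A$ is uniformly continuous, so $K\to\infty$ in (7). If $a_0$ is an atom of mass $p$, the pre-coder $x(s)=-a_0s$ in (17) below gains $pH(S)$ over $R^{\rm SD}$ as $P\to\infty$, for every $c$. ∎

The corollary covers every nonconstant stationary Gaussian process with a spectral density, including those with a bandlimited Doppler spectrum.

## VI. Conclusions

At strong interference, the worst-case loss of state decoding under block fading is $\frac12\log(1+m/K)$ up to a universal constant, whatever the coherence time. Other kinds of memory can help the transmitter far more, but for a fixed constellation and a continuous fading marginal this help vanishes as the interference grows.

Three questions are not settled here. For $K\ll m$ the results identify the worst channel but not the capacity of each channel. Th. 3 gives no constant gap for $\ell\ll m$. The leading constant in Th. 5 is determined only to lie between $1/4$ and $2$.

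## Appendix A. Proof of Th. 2

The theorem follows from a statement about sets.

**Proposition 1.** *Fix $\mathcal S$ and $\mathcal A$. For a nonempty $\Omega\subset\mathcal S^n$ and a map $x:\Omega\to\mathbb R^n$, let $B_a=\{x(s)+as:s\in\Omega\}$. The following hold as $n\to\infty$, uniformly in $\Omega$ and $x$.*

(a) *If fixed numbers $\rho_a\ge1$ satisfy $\sum_a(\rho_a-1)>m-1$, then $|\Omega|\le2^{o(n)}\sum_a\rho_a^n|B_a|$.*

(b) *If $2\le K\le m$, then $|\Omega|\le2^{o(n)}(4m/K)^{n/2}\sum_a|B_a|$.*

• **From sets to entropies:** Take $r$ independent copies of $(Q,X,S)$ and fix $\eta>0$. For large $r$, with probability at least $1/2$, the conditional mass functions satisfy
$$p(S^r|Q^r)\le2^{-r(H(S|Q)-\eta)},\qquad p_a(X^r+aS^r|Q^r)\ge2^{-r(H(X+aS|Q)+\eta)}\quad\text{for all }a .$$
Fix a value of $Q^r$ for which this event has conditional probability at least $1/2$. Let $\Omega\subset\mathcal S^{rn}$ consist of the $s$ for which these inequalities hold with some choice $x(s)$. Then $|\Omega|\ge\frac12 2^{r(H(S|Q)-\eta)}$ and $|B_a|\le2^{r(H(X+aS|Q)+\eta)}$, so
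$$|B_a|/|\Omega|\le2^{-rnG_a+2r\eta+1}.$$

Part (b), with $r\to\infty$ and then $\eta\to0$, gives (5). If (4) failed, we could keep only the $a$ with $G_a>0$ and choose $1\le\rho_a<2^{G_a}$ with $\sum_a(\rho_a-1)>m-1$. For small $\eta$ this contradicts (a).

For $K\ge m$, (6) follows from (4) and Jensen's inequality. For $K<m$, order the values as $G_{(1)}\ge G_{(2)}\ge\cdots$. Any two of the vectors $X+aS$ determine $S$, so $G_{(1)}+G_{(2)}\le\log m$. Applying (5) to the $k$ largest values gives $G_{(k)}\le\frac12\log\frac mk+1$ for $k\ge2$. Hence
$$\sum_aG_a\le\sum_{k=1}^K\Big(\tfrac12\log\tfrac mk+1\Big),$$
and $K!\ge(K/e)^K$ gives (6). It remains to prove Prop. 1.

• **Spaces of derivatives:** Fix an integer $1\le q\le m$ and put
$$j=n^2,\qquad D=q(j+n),\qquad \mu_a=\lceil\rho_aj\rceil,\qquad v=\tbinom{j-1+n}{n},$$
where $q$ and the numbers $\rho_a\ge 1$ do not depend on $n$. Let $\mathsf V$ be the dual of the space of real polynomials $g(t,y)$ on $\mathbb R\times\mathbb R^n$ of total degree at most $D$.

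For $s\in\Omega$ and a multi-index $\alpha$ with $|\alpha|<j$, let
$$g_{s,\alpha}(t)=(\partial_y^\alpha g)(t,x(s)+ts).$$
This is a polynomial in $t$ of degree at most $D-|\alpha|$. Define three kinds of subspaces of $\mathsf V$.

- For a point $p=(a,y)$ with $y\in B_a$, $\mathsf V_p$ is spanned by the partial derivatives at $p$ of order less than $\mu_a$.
- $\mathsf L_s$ is spanned by the coefficients of all the $g_{s,\alpha}$.
- $\mathsf E_{s,a}$ is spanned by the derivatives $g_{s,\alpha}^{(k)}(a)$ with $|\alpha|<j$ and $k<\mu_a-|\alpha|$.

With $p(s,a)=(a,x(s)+as)$, the chain rule gives $\mathsf E_{s,a}\subset\mathsf L_s\cap\mathsf V_{p(s,a)}$. Since $\dim\mathsf V_p\le\binom{\mu_a+n}{n+1}$ and $v\ge j^n/n!$,
$$\frac{\dim\mathsf V_p}{v}\le(\mu_a+n)\Big(\frac{\mu_a+n}j\Big)^n=2^{o(n)}\rho_a^n. \tag{8}$$

Suppose $\mathcal A'\subset\mathcal A$ satisfies $\sum_{a\in\mathcal A'}(\rho_a-1)>q-1$. For large $n$ we then have $\sum_{\mathcal A'}(\mu_a-j)>D-j$, and so $\sum_{\mathcal A'}(\mu_a-|\alpha|)>D-|\alpha|$ for all $|\alpha|<j$. By Hermite interpolation, the listed derivatives at the points of $\mathcal A'$ determine each $g_{s,\alpha}$. Thus
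$$\sum_{a\in\mathcal A'}\mathsf E_{s,a}=\mathsf L_s. \tag{9}$$

• **Independence on a grid:** If $\Omega'\subset\Omega$ lies in a product $\mathcal S_1\times\dots\times\mathcal S_n$ of $q$-element sets, then
$$\dim\sum_{s\in\Omega'}\mathsf L_s\ge|\Omega'|\,v. \tag{10}$$

To see this, let $g_D$ be the homogeneous part of $g$ of degree $D$ and put $g^*(y)=g_D(1,y)$. As $g$ varies, $g^*$ ranges over all polynomials of degree at most $D$. The coefficient of $t^{D-|\alpha|}$ in $g_{s,\alpha}$ is $\partial^\alpha g^*(s)$. It suffices to show that these $|\Omega'|v$ numbers can be prescribed freely.

By the Chinese remainder theorem, some polynomial of unrestricted degree has the prescribed derivatives. Expand it in the basis $\prod_i\phi_i(y_i)^{k_i}y_i^{e_i}$, where $0\le e_i<q$ and $\phi_i(y)=\prod_{u\in\mathcal S_i}(y-u)$. The terms with $\sum_ik_i\ge j$ vanish to order $j$ on the product and can be dropped. What remains has degree at most $q(j-1)+n(q-1)\le D$.

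• **Proof of (a):** Take $q=m$. By (9), every $\mathsf L_s$ lies in $\sum_p\mathsf V_p$. Now compare dimensions using (8) and (10).

• **Choice of an inner product:** Part (b) counts the linear dependencies among the $\mathsf V_p$. For this we use a form of radial isotropic position for subspaces [19]–[21]. A maximizing subspace of the kind chosen below also appears in [22].

**Lemma 1.** *Let finitely many subspaces $\mathsf V_p$ of a finite-dimensional real space $\mathsf V$ have total dimension $M$, and let $\lambda>0$. There are a subspace $\mathsf U$ with $\dim\mathsf U\le M/\lambda$ and an inner product on $\mathsf V/\mathsf U$ with the following property. The orthogonal projections $\Pi_p$ onto the images $\bar{\mathsf V}_p$ satisfy $\sum_p\Pi_p\preceq\lambda I$.*

*Proof:* Among the maximizers of $\sum_p\dim(\mathsf V_p\cap\mathsf U)-\lambda\dim\mathsf U$, choose one of largest dimension. The maximum is nonnegative, so $\dim\mathsf U\le M/\lambda$. Every strictly larger subspace has a strictly smaller value, which means that
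$$\sum_p\dim(\bar{\mathsf V}_p\cap\mathsf F)<\lambda\dim\mathsf F\quad\text{for every nonzero }\mathsf F\subset\mathsf V/\mathsf U. \tag{11}$$

Identify $\mathsf V/\mathsf U$ with $\mathbb R^k$, where we may assume $k\ge1$, and discard the zero spaces. Let the columns of $\Theta_p$ be a basis of $\bar{\mathsf V}_p$. For positive definite $\Lambda$ put
$$\Psi(\Lambda)=\sum_p\ln\det(\Theta_p^\top\Lambda\Theta_p)-\lambda\ln\det\Lambda+\operatorname{tr}\Lambda .$$

Take a minimizing sequence, with eigenvalues $h_1\le\dots\le h_k$. After passing to a subsequence, its orthonormal eigenbases converge to a basis $f_1,\dots,f_k$. Let $\mathsf F_i=\operatorname{span}(f_1,\dots,f_i)$, and let $J_p$ be the set of $i$ at which $\dim(\bar{\mathsf V}_p\cap\mathsf F_i)$ increases.

In the basis $f$, the last nonzero coordinate of any nonzero vector of $\bar{\mathsf V}_p$ has its index in $J_p$. The minor of $\Theta_p$ with rows $J_p$ is therefore nonzero. By the Cauchy–Binet formula, $\det(\Theta_p^\top\Lambda\Theta_p)$ is eventually at least a positive constant times $\prod_{i\in J_p}h_i$.

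Put $\tau_i=\lambda i-\sum_p\dim(\bar{\mathsf V}_p\cap\mathsf F_i)$, which is positive by (11). Summation by parts gives
$$\Psi(\Lambda)\ge\sum_{i<k}\tau_i\ln\frac{h_{i+1}}{h_i}+(h_k-\tau_k\ln h_k)-O(1).$$
The eigenvalues thus stay in a compact subset of $(0,\infty)$, and the minimum is attained.

At a minimizer the gradient vanishes. Multiplying it on the right by $\Lambda$ gives
$$\sum_p\Theta_p(\Theta_p^\top\Lambda\Theta_p)^{-1}\Theta_p^\top\Lambda=\lambda I-\Lambda .$$
For the inner product $u^\top\Lambda u'$, the summands are the projections $\Pi_p$ and $\Lambda$ is a positive operator. ∎

• **Proof of (b):** Take $q=K-1$ and $\rho_a=\rho=2\sqrt{(K-1)/K}$ for all $a$. Since $4(K-1)^3-K(2K-3)^2=3K-4>0$, we have $(K-1)(\rho-1)>q-1$. So (9) holds for every set of $K-1$ gains.

Let $M=\sum_p\dim\mathsf V_p$ and $\delta=(q/m)^n$, and apply Lemma 1 with
$$\lambda=\frac{2M}{\delta|\Omega|v}.$$
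Then $\dim\mathsf U\le\delta|\Omega|v/2$. Bars denote images in $\mathsf V/\mathsf U$.

Choose $n$ independent uniform $q$-element subsets of $\mathcal S$, and let $\Omega'$ be the part of $\Omega$ in their product. By (10),
$$\sum_{s\in\Omega'}\dim\bar{\mathsf L}_s\ge|\Omega'|v-\dim\mathsf U .$$
Each $s\in\Omega$ lies in $\Omega'$ with probability $\delta$. Taking expectations gives
$$\sum_{s\in\Omega}\dim\bar{\mathsf L}_s\ge|\Omega|v/2. \tag{12}$$

Fix $s$. Any $K-1$ of the spaces $\bar{\mathsf E}_{s,a}$ span $\bar{\mathsf L}_s$, so $\sum_a\dim\bar{\mathsf E}_{s,a}\ge\frac K{K-1}\dim\bar{\mathsf L}_s$. Hence the addition map
$$\Sigma_s:\ \bigoplus_a\bar{\mathsf V}_{p(s,a)}\to\mathsf V/\mathsf U$$
has a kernel of dimension at least $\dim\bar{\mathsf L}_s/(K-1)$.

The self-adjoint operator $\Sigma_s^*\Sigma_s-I$ equals $-I$ on this kernel. Its diagonal blocks are zero, and its block $(a,a')$ has squared Frobenius norm $\operatorname{tr}(\Pi_{p(s,a)}\Pi_{p(s,a')})$. Therefore
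$$\frac{\dim\bar{\mathsf L}_s}{K-1}\le\sum_{a\ne a'}\operatorname{tr}\big(\Pi_{p(s,a)}\Pi_{p(s,a')}\big).$$

Two points $p(s,a)$ and $p(s,a')$ determine $s$, and all the traces $\operatorname{tr}(\Pi_p\Pi_{p'})$ are nonnegative. Summing over $s$ and using (12),
$$\frac{|\Omega|v}{2(K-1)}\le\operatorname{tr}\Big[\Big(\sum_p\Pi_p\Big)^2\Big]\le\lambda M=\frac{2M^2}{\delta|\Omega|v}.$$
By (8),
$$|\Omega|\le2\sqrt{K/\delta}\;M/v\le2^{o(n)}\big(\rho\sqrt{m/q}\big)^n\sum_a|B_a| .$$
Finally, $\rho\sqrt{m/q}=2\sqrt{m/K}$. ∎

## Appendix B. Outer Bounds in Ths. 1, 3 and 4

• **Reduction to one quantity:** Let $S\in\mathcal S^n$, let $X\in\mathbb R^n$ have finite second moment, and let $U$ be arbitrary. With independent noise $Z$, put $Y_a=X+caS+Z$ and
$$g_a=\tfrac1n\big[H(S|U)-I(X,S;Y_a|U)\big]\le\log m .$$

For $n=T$, the expression in (2) equals
$$I(X^T,S^T;Y^T|A)-H(S^T)+T\,\mathbb E[g_A].$$
The first term is at most $\sum_iI(X_i,S_i;Y_i|A)$. By concavity of mutual information in the input law,
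$$\mathcal C_T\le R^{\rm SD}+\sup\mathbb E[g_A]. \tag{13}$$

For static fading take $n=N$ and $U=W$. Fano's inequality and the identity $I(W;Y_a)=I(X,S;Y_a)-I(X,S;Y_a|W)$ show that a reliable code of rate $R$ satisfies
$$R\le\Phi(c\sigma\bar a)-H(S_1)+g_a+o(1)\qquad\text{for each }a\in\mathcal A. \tag{14}$$

• **Removing the noise:** We need a rounding of the input that almost commutes with every shift by $as$. The construction is a form of min-wise hashing [23].

**Lemma 2.** *For finite $\mathcal S$ and $\mathcal A$ with $|\mathcal A|=K\ge2$, there is $\epsilon(c)\to0$ such that, for every $n$ and $(U,X,S)$,*
$$\min_ag_a\le\gamma(m,K)+\epsilon(c),\qquad\frac1K\sum_ag_a\le\gamma^+(m,K)+\epsilon(c).$$

*Proof:* The products $as$ generate a subgroup of $\mathbb R$ with a finite $\mathbb Z$-basis $b_1,\dots,b_r$. For an integer $M\ge2$ let $\mathcal F=\{\sum_ik_ib_i:0\le k_i<M\}$. There is a constant $C$, independent of $M$, such that each shift by a product $as$ keeps a fraction at least $1-C/M$ of $\mathcal F$ inside $\mathcal F$. Let $\eta$ be the minimum distance of $\mathcal F$ and put $\mathcal B=\mathcal F+[0,\eta)$.

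Let $\omega$ be an independent unit Poisson process on $\mathbb R\times[0,\infty)$. For $y\in\mathbb R$, take the lowest point of $\omega$ whose abscissa $\xi$ lies in $y-\mathcal B$. Define $\pi(y)\in\mathcal F$ by $y-\xi\in\pi(y)+[0,\eta)$.

Let $y'=y+as+z$ and $\delta=C/M+|z|/\eta$. Call $\xi$ good if $y-\xi=f+u$ with $f,f+as\in\mathcal F$ and $u,u+z\in[0,\eta)$. The good points lie in both $y-\mathcal B$ and $y'-\mathcal B$, and have measure at least $(1-\delta)|\mathcal B|$. The union of these two sets thus has measure at most $(1+\delta)|\mathcal B|$.

The lowest point of $\omega$ over this union has a uniform abscissa, so it is good with probability at least $1-2\delta$. In that case $\pi(y')=\pi(y)+as$.

Put $\tilde X_i=\pi(X_i/c)$. Then $\pi(Y_{a,i}/c)=\tilde X_i+aS_i$ except with probability at most $p=2C/M+2/(c\eta)$. If $p\le1/2$, Fano's inequality gives
$$H(\tilde X+aS|Y_a,\omega)\le n\epsilon,\qquad\epsilon=h_2(p)+p\log(mM^r),$$
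where $h_2$ is the binary entropy. This $\epsilon$ tends to $0$ if $M$ grows slowly enough with $c$. Since $\omega$ is independent of the other variables,
$$I(X,S;Y_a|U)=I(X,S;Y_a|U,\omega)\ge H(\tilde X+aS|U,\omega)-n\epsilon .$$
Now apply (6) to $\tilde X$ with $Q=(U,\omega)$. ∎

Th. 4(i) follows from (14) and Lemma 2, applied to $K$ points of $\mathcal A$.

• **Proof of Th. 1(i):** Let $F^{-1}$ be the quantile function of $P_A$. Let $V$ be uniform on $(0,1)$ and put $a_k=F^{-1}((V+k-1)/K)$ for $k=1,\dots,K$. No atom has mass above $1/K$, so the $a_k$ are almost surely distinct. Moreover,
$$\mathbb E[g_A]=\mathbb E\Big[\frac1K\sum_kg_{a_k}\Big].$$

Let $\Gamma_c(V)\le\log m$ be the supremum of $\frac1K\sum_kg_{a_k}$ over all $n$ and $(U,X,S)$. It is measurable, being a supremum of continuous functions of $(a_1,\dots,a_K)$. By Lemma 2, $\limsup_{c\to\infty}\Gamma_c(V)\le\gamma^+$ almost surely. The reverse Fatou lemma gives $\limsup_{c\to\infty}\mathbb E[\Gamma_c(V)]\le\gamma^+$, and (13) completes the proof. ∎

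• **Proof of Ths. 3 and 4(ii):** Write $S_i=s_0+dS_i'$ with $S_i'$ an integer. Write $cda=\theta+k$ with $\theta\in[0,1)$ and $k\in\mathbb Z$. After the known offset is removed, $Y_a=X+(\theta+k)S'+Z$. Put $\tilde X_i=\lfloor X_i+\theta S_i'+\frac12\rfloor$, which does not depend on $k$.

The integer $\tilde X_i+kS_i'$ is within $1/2$ of $Y_{a,i}-Z_i$. If $\Delta$ is independent and uniform on $[-\frac12,\frac12]$, then
$$H(\tilde X_i+kS'_i|Y_{a,i})\le h(\tilde X_i+kS_i'+\Delta-Y_{a,i})\le\tfrac12\log\Big(2\pi e\big(\tfrac14+\tfrac1{12}+1\big)\Big)=:\kappa<2.26 .$$
Hence
$$g_a\le\tfrac1n\big[H(S'|U)-H(\tilde X+kS'|U)\big]+\kappa. \tag{15}$$

For each $\theta$, apply (4) to all finite sets of integers $k$. Integrating over $\theta$ then gives
$$\int_{\mathbb R}\big(2^{g_a-\kappa}-1\big)^+\,\mathrm da\le\frac{m-1}{cd}. \tag{16}$$
By Jensen's inequality, $\mathbb E[g_A]\le\kappa+\log(1+(m-1)/\ell)$. With (13), this is Th. 3.

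The interval in Th. 4(ii) contains $\lceil\ell\rceil$ gains with a common $\theta$. So (6), (14) and (15) prove that statement. ∎

## Appendix C. Matching Channels in Ths. 1, 4 and 5

• **Rate of a pre-coder:** Given $x:\mathcal S^n\to\mathbb R^n$, send $X^n=X_0^n+c\,x(S^n)$. Here $X_0^n$ comes from a Gaussian codebook of power $P'=P-c^2\mathbb E\|x(S^n)\|^2/n$. Up to the factor $c$, the residual interference is $V=x(S^n)+A^n\circ S^n$, where $\circ$ is the coordinatewise product. The resulting rate is
$$\tfrac1nI(X_0^n;Y^n|A^n)\ge\tfrac12\log(1+P')-\tfrac1nH(V|A^n). \tag{17}$$
By (3), as $P\to\infty$ this exceeds $R^{\rm SD}$ by at least $H(S)-\frac1nH(V|A^n)-o(1)$. For a finite compound set, (17) is evaluated at the worst gain.

• **Planar configurations:** Take $m$ points in $\mathbb R^2$ and $K$ pairwise non-proportional linear forms $\pi_l$. Choose a linear form $s$ that separates the points and is proportional to no $\pi_l$, and a form $x$ independent of $s$. Each $\pi_l$ is then a nonzero multiple of $x+a_ls$, and the $a_l$ are distinct.

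For a uniformly chosen point, this defines a constellation, a scalar pre-coder and $K$ gains. At gain $a_l$ the advantage over state decoding is $G_{a_l}=\log m-H(\pi_l)\ge0$.

• **The polygon, $K\ge m$:** Use the vertices of the regular $m$-gon. For $0\le l<m$, let $\pi_l$ take the value $\cos(2\pi k/m-\pi l/m)$ at vertex $k$. Add any $K-m$ further forms.

Distinct vertices $k$ and $k'$ are merged by $\pi_l$ exactly when $k+k'\equiv l\pmod m$. Each merged pair lowers the entropy by $2/m$, so
$$\sum_lG_{a_l}\ge\frac2m\binom m2=m-1 .$$
For odd $m=K$, every $G_{a_l}$ equals $1-1/m$.

• **The grid, $K\le m$:** Use $m$ points of $\{0,\dots,\lceil\sqrt m\rceil-1\}^2$, the classical extremal example for [10]. Consider the forms $\alpha u+\beta v$ with coprime integers $\alpha,\beta$ and $|\alpha|+|\beta|\le r$, taken up to sign.

There are $2\sum_{i\le r}\varphi(i)$ such forms, which is one more than the number of coprime pairs in $\{1,\dots,r\}^2$. As $\sum_{p\text{ prime}}p^{-2}<1/2$, their number is at least $1+r^2/2$.

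Let $r\ge 1$ be the smallest value that provides $K$ forms. If $r\ge2$, then $K\ge2+(r-1)^2/2$, and so $4K-(r+1)^2\ge(r-3)^2\ge0$. Thus $r+1\le2\sqrt K$, and this also holds for $r=1$.

Each form takes at most $r\sqrt m+1\le2\sqrt{mK}$ values on the grid. Hence every $G_{a_l}$ is at least $\frac12\log\frac mK-1$. This completes the proofs of Th. 1(ii) and Th. 4(iii). ∎

• **Proof of Th. 5(ii):** Let $b_0,\dots,b_{n-1}$ be linearly independent over $\mathbb Q$, and put $(Bs)_i=\sum_kb_ks_{i+k}$ with indices modulo $n$. In each block, draw $u$ uniformly from $\{1,\dots,r\}^n$ and set
$$A_i=(Bu)_i/u_i .$$

By cyclic symmetry, all the $A_i$ have the same law. The value of $A_i$ determines all the ratios $u_k/u_i$, so it arises from at most $r$ vectors $u$. The constant vectors attain this number. Hence $K=r^{n-1}$ for large $c$.

With $x(s)=-Bs$, the residual $V=A^n\circ s-Bs$ is unchanged when $s$ is replaced by $s-u$. Every value of $V$ is therefore attained at some $s\in\mathcal S^n$ with $s-u\notin\mathcal S^n$. There are at most $nrm^{n-1}$ such $s$. So $H(V|A^n)\le\log(nrm^{n-1})$, and (17) gives the claim. ∎

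## Appendix D. Proof of Th. 5(i)

Fix a reliable code of rate $R$ and put $\Gamma=\frac1NH(S^N|W,Y^N,A^N)$. We have
$$I(W;Y^N|A^N)=I(W,S^N;Y^N|A^N)-NH(S)+N\Gamma ,$$
and the first term on the right is at most $\sum_iI(X_i,S_i;Y_i|A_i)$. Fano's inequality gives $R\le R^{\rm SD}+\Gamma+o(1)$, so it remains to bound $\Gamma$.

The idea, in the spirit of the path counting in [17], is to walk among state sequences that the receiver confuses. Each step produces entropy at least $N\Gamma$, yet the two endpoints nearly determine the walk. Below, all entropies are conditioned on $W$, and $x(\cdot)$ is the encoder for that message.

• **The walk:** Let
$$t=1+\Big\lfloor\frac{\log K}{2\log(2m)}\Big\rfloor .$$
Let $\mathbf A=(A^{(1)},\dots,A^{(t)})$ be independent copies of the whole sequence $A^N$, and let $S^{(0)}$ be an independent state sequence. For $k=1,\dots,t$, use fresh noise to form
$$Y^{(k)}=x(S^{(k-1)})+cA^{(k)}\circ S^{(k-1)}+Z^{(k)} .$$
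Then draw $S^{(k)}$ from the posterior law of $S^N$ given the message, the output $Y^{(k)}$ and the fading $A^{(k)}$.

Given the message and $\mathbf A$, this is a Markov chain, and each $S^{(k)}$ has the law of $S^N$. Conditioning each step on $Y^{(k)}$ gives
$$H(S^{(1)},\dots,S^{(t)}|S^{(0)},\mathbf A)\ge\sum_kH(S^{(k)}|Y^{(k)},A^{(k)})=tN\Gamma. \tag{18}$$

• **A constraint from the endpoints:** Given the message and $\mathbf A$, the pairs $(S^{(k)},Y^{(k)})$ and $(S^{(k-1)},Y^{(k)})$ have the same law. Hence
$$\tilde Z^{(k)}=Y^{(k)}-x(S^{(k)})-cA^{(k)}\circ S^{(k)}$$
is standard Gaussian. Equate the two expressions for $Y^{(k)}$ and sum over $k$. In coordinate $i$ this gives
$$x_i(S^{(0)})-x_i(S^{(t)})=\underbrace{c\sum_kA_i^{(k)}\big(S_i^{(k)}-S_i^{(k-1)}\big)}_{\Xi_i}+\zeta_i,\qquad\zeta_i=\sum_k\big(\tilde Z_i^{(k)}-Z_i^{(k)}\big).$$

By Minkowski's inequality, $\mathbb E[\zeta_i^2]\le4t^2$. Let $J_i$ be the integer nearest to $\zeta_i/(2t)$. Then $\mathbb E[J_i^2]\le9/4$, so
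$$H(J_i)\le\tfrac12\log\Big(2\pi e\big(\tfrac94+\tfrac1{12}\big)\Big)<\log6.4 .$$
The endpoints and $J_i$ confine $\Xi_i$ to an interval of length $2t$.

• **Counting the remaining walks:** Consider two distinct candidates $s,s'\in\mathcal S^{t-1}$ for $(S_i^{(1)},\dots,S_i^{(t-1)})$. Put $e_k=s_k-s_k'$ and $e_0=e_t=0$. Whatever the endpoints, the two values of $\Xi_i$ differ by
$$c\sum_kA_i^{(k)}(e_k-e_{k-1}).$$
At the first $k$ with $e_k\ne0$ we have $|e_k-e_{k-1}|\ge d$. The $A_i^{(k)}$ are independent over $k$, so the difference is at most $2t$ in magnitude with probability at most $4t/K$.

Let $\nu_i(\mathbf A)$ be the number of ordered pairs for which this happens. Then $\mathbb E[\nu_i]\le4t\,m^{2(t-1)}/K$. At most $1+\sqrt{\nu_i}$ candidates fall in any one interval of length $2t$. By Jensen's inequality,
$$H\big(S_i^{(1)},\dots,S_i^{(t-1)}\,\big|\,S^{(0)},S^{(t)},\mathbf A,J_i\big)\le\log\Big(1+m^{t-1}\sqrt{4t/K}\Big)\le\log3 .$$
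The last step uses $\sqrt t\le2^{t-1}$ and $(2m)^{t-1}\le\sqrt K$.

Since $H(S^{(t)})\le N\log m$, the left side of (18) is at most
$$N(\log m+\log6.4+\log3)\le N\log(20m).$$
As $t>\log K/(2\log(2m))$, we obtain $\Gamma\le2\log(2m)\log(20m)/\log K$. ∎
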